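# Optimal Sample Complexity of Spectral Clustering for Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Documents, images and other complex objects are often modeled as probability distributions seen only through samples. Wang, Qiao and Fan cluster $N$ such objects by spectral clustering on a $\tau$-nearest-neighbor graph with Sinkhorn affinities. To estimate the spectral embedding within $\xi$ at eigengap $\delta$, their consistency theorem asks for about $N\log N/(\tau\delta^2\xi^2)$ samples per distribution. Its proof also presupposes that sampling preserves the neighbor sets. We prove bounds with an explicit term for changes of neighbors, and show that some such term is needed. When the neighbor sets are preserved, we show that the minimax number of samples is
$$\xi^{-2}+(\tau\delta^2\xi^2)^{-1}+\log(1/\delta),$$
up to constants on the complete graph and up to a factor $\log^2(eN/\tau)$ on sparse graphs. A new debiased algorithm attains this rate. On large dense graphs the cost of a small eigengap thus falls from $\delta^{-2}$ to $\log(1/\delta)$. For the original algorithm we show that this cost is of order $\delta^{-1}$.

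## 1. Introduction and Related Works

Many clustering tasks concern objects that are better represented by distributions than by vectors. The classical approach groups them around Wasserstein barycenters [2]. Wang, Qiao and Fan [1] proposed discrete distribution spectral clustering (DDSC), which needs only pairwise divergences and can find clusters that have no natural center.

**Each distribution, however, is known only through $m$ samples.** The main result of [1], Theorem 1, bounds the resulting error in the span of the first $K$ Laplacian eigenvectors. With probability $1-\theta$, the bound is
$$\frac{2\zeta\sqrt N}{\delta(\alpha-\zeta)^2\sqrt\tau}.\tag{1}$$
Here $\alpha$ is the smallest nonzero affinity, and $\zeta\asymp\sqrt{\log(2\tau^2N/\theta)/m}$ comes from the sample complexity bound of [3]. This guarantee has four limitations:

- **Growth with the dataset.** It deteriorates like $\sqrt{N/\tau}$.
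- **No averaging.** It requires $m\gg\delta^{-2}$, however many independently sampled distributions are available.
- **Fixed neighbors.** Its proof treats the true and estimated graphs as having the same edges. Without that condition, (1) can fail (Proposition 1).
- **No lower bound.** It does not say how many samples are necessary.

Other work sharpens the error of a single Sinkhorn divergence [4, 5], but the worst-case error remains at least of order $m^{-1/2}$, so inserting it into (1) still leaves $m\gg\delta^{-2}$. Groisman et al. [6] prove consistency of Wasserstein $K$-means with estimated distances. The eigenvector bounds for noisy point clouds in [7, 8] require noise that is small relative to the eigengap.

Closest to our approach are Chen, Cheng and Fan [9] and Cheng, Wei and Chen [10]. They handle small eigengaps by arranging the data asymmetrically, and we borrow this idea. Their signal has low rank and their noise entries are independent and centered. None of these three properties holds here.

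Our bias correction belongs to the family of Taylor and jackknife corrections [11–14]. For a single Bernoulli parameter, exponentially small bias for analytic functions is implicit in [15]. One of our lower bounds uses moment matching, as in [17, 18].

We make three contributions:

- We sharpen (1) for DDSC itself, with absolute constants and no assumption on the neighbor sets (Theorem 1). Its new $1/(\delta m)$ term cannot be improved (Theorem 4).
- We give a debiased algorithm for which that term becomes $e^{-cm}/\delta$ (Theorem 2).
- We prove a matching lower bound for all estimators (Theorem 3).

The table shows the resulting sample sizes when the neighbor sets are preserved and the remaining parameters are fixed. Here $\ell\asymp\log(eN/\tau)$.

| Result | Samples per distribution | $\tau=N-1$, $\delta=N^{-1/2}$, fixed $\xi$ |
|---|---|---|
| DDSC, [1] | $N\log N/(\tau\delta^2\xi^2)$ | $N\log N$ |
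| DDSC, Theorem 1 | $\ell/\xi^2+\ell^2/(\tau\delta^2\xi^2)+\ell/(\delta\xi)$ | $\sqrt N$ |
| Debiased, Theorem 2 | $\ell/\xi^2+\ell^2/(\tau\delta^2\xi^2)+\log(1/\delta)$ | $\log N$ |
| Lower bound, Theorem 3 | $1/\xi^2+1/(\tau\delta^2\xi^2)+\log(1/\delta)$ | $\log N$ |

**Notations.** The set $\Omega\subset\mathbb R^d$ is compact. The cost $\mathsf c\ge0$ is continuous and symmetric, with maximum $\Lambda$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$ are the operator, Frobenius and Schatten norms. Positive constants $c,C$ may change from line to line. The uniform probability vector of length $n$ is $u_n$. For a probability vector $u$ of length $n$, put
$$\mathcal B(u,r)=\Big\{w\in\mathbb C^n:\sum_aw_a=1,\ \|w-u\|_1<r\Big\}.$$

## 2. Preliminary Knowledge

### 2.1 Sinkhorn Divergences

For $\varepsilon\ge0$, let
$$W_\varepsilon(\mu,\mu')=\min_\pi\int\mathsf c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\mu'),$$
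where $\pi$ ranges over the couplings of $\mu$ and $\mu'$. We use the standard duality theory [19]. The functional $W_\varepsilon$ takes values in $[0,\Lambda]$ and is weakly continuous. Its dual potentials have oscillation at most $\Lambda$, so it is $\Lambda$-Lipschitz in total variation in each argument. In particular, replacing one of $m$ sample points changes it by at most $\Lambda/m$.

### 2.2 Discrete Distribution Spectral Clustering

Let $\mu_1,\dots,\mu_N$ be arbitrary distributions on $\Omega$. Put $D_{ij}=W_\varepsilon(\mu_i,\mu_j)$ and $a_{ij}=e^{-\gamma D_{ij}^2}$, where $\gamma>0$. Let $\mathcal N_i$ consist of the $\tau$ indices $j\ne i$ with smallest $D_{ij}$, with ties going to the smaller index. Define
$$G_{ij}=\tfrac12\big(1_{j\in\mathcal N_i}+1_{i\in\mathcal N_j}\big),\qquad A_{ij}=G_{ij}a_{ij},\qquad s_i=\sum_jA_{ij},\qquad M_{ij}=\frac{A_{ij}}{\sqrt{s_is_j}}.$$
The Laplacian $I-M$ has eigenvalues $\lambda_1\le\dots\le\lambda_N$, and $V$ is the span of its first $K$ eigenvectors. Write
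$$\delta=\lambda_{K+1}-\lambda_K>0,\qquad \nu=1-\lambda_K.$$
When the graph has $K$ well-separated clusters, $\nu$ is close to 1.

We observe independent samples $X_1,\dots,X_N$, where $X_i$ consists of $m$ i.i.d. points from $\mu_i$. A hat marks a quantity computed from the empirical measures. DDSC [1] applies $K$-means to the normalized rows of an orthonormal basis of $\hat V$.

### 2.3 Three Standard Inequalities

*McDiarmid's inequality.* Let $f$ be a function of independent variables that changes by at most $c_k$ when the $k$-th variable changes, and put $v=\sum c_k^2$. Then $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-2x^2/v}$. Hence $\|f-\mathbb Ef\|_{L^q}\le C\sqrt{qv}$ and $\mathbb Ee^{c(f-\mathbb Ef)^2/v}\le2$.

*Noncommutative Khintchine inequality* [20]. For real matrices $Z_j$, independent uniform signs $\epsilon_j$ and even $p$,
$$\Big(\mathbb E\big\|\textstyle\sum\epsilon_jZ_j\big\|_{S_p}^p\Big)^{1/p}\le C\sqrt p\,\Big(\big\|(\sum Z_jZ_j^\top)^{1/2}\big\|_{S_p}+\big\|(\sum Z_j^\top Z_j)^{1/2}\big\|_{S_p}\Big).$$

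*Schur test.* Let $Z$ be symmetric and nonnegative with $\sum_jZ_{ij}\le xg_i$, where $g_i>0$. Any matrix with entries bounded in modulus by $Z_{ij}/\sqrt{g_ig_j}$ has norm at most $x$.

## 3. Debiased Discrete Distribution Spectral Clustering

### 3.1 Motivation and Problem Formulation

We keep the error measure of [1].

**Definition 1 (Consistency).** Let $\Pi_V$ be the orthogonal projector onto $V$, and put
$$d(V,V')=\|\sin\Theta(V,V')\|_F=\|\Pi_V-\Pi_{V'}\|_F/\sqrt2.$$
A $K$-dimensional estimate $V'$ is *$\xi$-consistent* if $d(V,V')\le\xi$.

Errors of order $m^{-1/2}$ at different vertices largely cancel. Two effects of order $1/m$ do not. First, each entry of $\hat M$ is biased. Second, the errors in entries $(i,j)$ and $(j,k)$ share the sample $X_j$, so their product has nonzero mean. We remove the first effect by a correction whose order grows linearly in $m$. We remove the second by using different samples for rows and columns.

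### 3.2 Algorithm

The correction differentiates the divergence with respect to the sample weights. The following lemma, proved in Appendix A, makes this possible.

**Lemma 1 (Holomorphic extension).** Let $\varepsilon>0$. There is $r=r(\varepsilon,\gamma,\Lambda)\in(0,1]$ with the following property. For any finitely many points $x_a,y_b\in\Omega$ and any probability vectors $u,u'$, the function
$$W(w,w')=W_\varepsilon\Big(\sum_aw_a\delta_{x_a},\sum_bw'_b\delta_{y_b}\Big)$$
extends holomorphically to $\mathcal B(u,r)\times\mathcal B(u',r)$. On this set, $\gamma|W(w,w')^2-W(u,u')^2|\le1$.

Let $\partial_a$ denote differentiation in the direction $e_a-u_n$, and put $q_n=\lfloor(r/120)^2n\rfloor$. Define
$$\mathcal T_nf=\sum_{k=0}^{q_n}\frac1{k!\binom nk}\sum_{1\le a_1<\dots<a_k\le n}\partial_{a_1}\cdots\partial_{a_k}f(u_n).\tag{2}$$
The term $k=0$ is the plug-in value $f(u_n)$.

**Algorithm 1 (Debiased DDSC).**

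1. Compute $\hat G$ as in DDSC.
2. From each $X_i$ take disjoint subsamples $Y_i=(y_{ia})$ and $Z_i=(z_{ia})$ of size $n=\lfloor m/2\rfloor$.
3. Put $a_{ij}(w)=\exp\big(-\gamma W_\varepsilon(\sum_aw_a\delta_{y_{ia}},\sum_aw_a\delta_{z_{ja}})^2\big)$ and
$$F_{ij}(w)=\frac{\hat G_{ij}\,a_{ij}(w)}{\big(\sum_k\hat G_{ik}a_{ik}(w)\big)^{1/2}\big(\sum_k\hat G_{kj}a_{kj}(w)\big)^{1/2}}.$$
4. Set $\tilde M=\mathcal T_nF$. Do not symmetrize it.
5. Let $\tilde V$ be the real invariant subspace of $\tilde M$ for the $K$ eigenvalues with largest real parts. Choose $\tilde V$ arbitrarily if the $K$-th and $(K+1)$-st real parts tie.
6. Apply $K$-means to the normalized rows of an orthonormal basis of $\tilde V$.

## 4. Theoretical Guarantees

We first record that (2) stays deterministically close to the plug-in value while removing almost all of its bias. The proof is in Appendix B.

**Lemma 2 (Error bound of the correction).** The following hold with absolute constants.

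(i) Let $f$ be holomorphic on $\mathcal B(u_n,r/4)$, scalar or matrix valued, with $\|f\|\le1$. Then
$$\|\mathcal T_nf-f(u_n)\|\le\min\{1/2,\ C/(r^2n)\}.$$

(ii) Let $\mathcal F$ be a weakly continuous functional of probability measures on a compact metric space. Suppose that, for all $n$ and $x_1,\dots,x_n$, the function $f(w)=\mathcal F(\sum w_a\delta_{x_a})$ extends holomorphically to $\mathcal B(u_n,r)$ with $|f|\le1$. If the $x_a$ are i.i.d. from $\mu$, then
$$|\mathbb E\mathcal T_nf-\mathcal F(\mu)|\le Cr^{-2}e^{-cr^2n}.$$

### 4.1 Consistency Analysis

Let $\alpha$ be the smallest nonzero entry of $A$, and put $P_{ij}=A_{ij}/s_i$. The effective degree $\tau_*=1/\max_{ij}P_{ij}$ satisfies $\max\{1,\alpha\tau\}\le\tau_*<N$. Set
$$\ell=\log\frac{eN}{\tau_*\theta},\qquad\chi=\sqrt{\gamma\log(e/\alpha)},\qquad\sigma=\frac{\chi\Lambda}{\sqrt m},\qquad b=\max_{i\ne j}|\mathbb E\hat D_{ij}-D_{ij}|.$$
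Changes of neighbors are measured by the largest rewired fraction of a degree,
$$\omega=\max_i\frac{\sum_j|\hat G_{ij}-G_{ij}|\,\hat a_{ij}}{\sum_jG_{ij}\,\hat a_{ij}}.$$

**Theorem 1 (Consistency of DDSC).** There is an absolute constant $C$ such that, for every $\varepsilon\ge0$ and $\theta\in(0,1)$, with probability at least $1-\theta$,
$$d(V,\hat V)\le\frac{C\sqrt K}{\delta}\big(\sigma\sqrt\ell+\chi b+\omega\big),\tag{3}$$
and, if $\nu>0$,
$$d(V,\hat V)\le C\sqrt K\left[\frac{\sigma\sqrt\ell}{\nu}+\frac1\delta\Big(\frac{\sigma\ell}{\nu\sqrt{\tau_*}}+\frac{\sigma^2\ell}{\nu}+\chi b+\omega\Big)\right].\tag{4}$$

The proof in [1] covers the case $\omega=0$. In that case, Lemma 1 of [1] shows that (3) is at most $C\sqrt{K\log(e/\alpha)}\,\zeta/\delta$. Thus $\sqrt{N/\tau}$ becomes $\sqrt K$, in the manner of [21], and $(\alpha-\zeta)^{-2}$ becomes $\sqrt{\log(e/\alpha)}$. In the cluster model of [1], $K\le N/\tau$ always holds.

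The main gain is (4), where the $m^{-1/2}$ noise is divided by $\delta$ only after being reduced by $\sqrt{\tau_*}$. For fixed $\varepsilon>0$, Lemmas 1 and 2 give $b=O(1/m)$, a rate known from [4]. For small $\varepsilon$ one can use [5, Theorem 1.1] instead. For the quadratic cost on $[0,1]^d$ with $d>4$ and $0<\varepsilon\le1$, it gives $b\le C_d\min\{m^{-2/d},\varepsilon^{1-d/4}m^{-1/2}\}$.

Algorithm 1 makes the terms of order $1/(\delta m)$ exponentially small.

**Theorem 2 (Consistency of debiased DDSC).** Let $\varepsilon>0$, $\nu>0$ and $m\ge2$. There are $c,C$ depending only on $\varepsilon,\gamma,\Lambda$ such that, with probability at least $1-\theta$,
$$d(V,\tilde V)\le C\sqrt K\left[\frac1\nu\sqrt{\frac\ell m}+\frac1\delta\Big(\frac{\ell}{\nu\sqrt{\tau m}}+e^{-cm}+\omega\Big)\right].$$

Both theorems are proved in Appendix D, using the matrix bounds of Appendix C.

### 4.2 Neighbor Selection Analysis

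On the complete graph, $\omega=0$. Otherwise, let $d_i\le d_i'$ be the $\tau$-th and $(\tau+1)$-st smallest of the $D_{ij}$, $j\ne i$. Put $\Delta_0=b+\Lambda\sqrt{\log(N^2/\theta)/m}$. Call a pair $\{i,j\}$ *ambiguous* if $d_k'-2\Delta_0\le D_{ij}\le d_k+2\Delta_0$ for $k=i$ or $k=j$.

**Proposition 1 (The rewiring term).**

(i) With probability at least $1-\theta$,
$$\omega\le e^{4\gamma\Lambda\Delta_0}\max_i\frac1{s_i}\sum_{j:\{i,j\}\text{ ambiguous}}a_{ij}.$$
On this event, $\omega=0$ if $d_i'-d_i>4\Delta_0$ for every $i$.

(ii) Let $N=5$, $K=2$ and $\tau=1$. There is $\xi_0=\xi_0(\gamma)>0$ such that, for all large $m$, no estimator is $\xi_0$-consistent with probability $3/4$ on all instances on $[0,1]$ with quadratic cost, $\delta=1$ and $\alpha\ge e^{-\gamma}/2$.

So no bound of the form (1) holds without some control of the neighbor sets. The proof is in Appendix E.

### 4.3 Optimality Analysis

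Let $\Omega$ be the disc of radius 2 in $\mathbb R^2$, with $\mathsf c(x,y)=|x-y|^2$. Fix $\varepsilon,\gamma>0$, on which constants may now depend. Put $\kappa=e^{-\gamma}$ and $\nu_0=(1-\kappa)/(1+2\kappa)$.

**Definition 2 (Sample complexity).** Let $\mathcal P(\delta)$ consist of the families $(\mu_1,\dots,\mu_N)$ with eigengap at least $\delta$, with $\nu\ge\nu_0/2$, and with $\hat G=G$ almost surely for every $m$. The last condition is automatic when $\tau=N-1$. Let $m^*$ be the least $m$ for which some estimator is $\xi$-consistent with probability at least $3/4$ on every member of $\mathcal P(\delta)$.

**Theorem 3 (Minimax sample complexity).** Let $\tau\ge C$ and $0<\delta,\xi\le c$. Suppose that either $K=2$ and $N=\tau+1$, or $K=3$ and $N\ge2\tau+2$. Then
$$c\,\Psi\le m^*\le C\log^2(eN/\tau)\,\Psi,\qquad\Psi=\frac1{\xi^2}+\frac1{\tau\delta^2\xi^2}+\log\frac1\delta.$$

**Theorem 4 (Limit of DDSC).** Let $K=2$ and $\tau=N-1$. For every $m\ge C$ and all sufficiently large $N$, there is a member of $\mathcal P(c/m)$ on which $d(V,\hat V)\ge1$ with probability at least $0.9$.

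At fixed accuracy on a large complete graph, DDSC therefore needs of order $1/\delta$ samples per distribution. Algorithm 1 needs of order $\log(1/\delta)$, and no method needs fewer. The proofs are in Appendix F.

## 5. Conclusion

We have determined how many samples per distribution are needed to estimate the spectral embedding when the neighbor graph is preserved. The answer is sharp up to constants on the complete graph and up to logarithms on sparse graphs.

Three limitations remain. We do not claim that $\omega/\delta$ is the optimal price of changing neighbors. The constants in Theorem 2, like those in (1), depend exponentially on $\Lambda/\varepsilon$. Finally, (2) has exponentially many terms in $m$, so Algorithm 1 establishes a statistical limit rather than a fast procedure. Theorem 1 requires no change to DDSC.

## Appendix A. Proof for Lemma 1

We adapt the classical contraction argument for matrix scaling [22] to complex weights.

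Let $\phi,\psi$ be optimal potentials for $(u,u')$, and put $k_{ab}=e^{(\phi_a+\psi_b-\mathsf c(x_a,y_b))/\varepsilon}$. Extend the potentials to points of zero weight so that
$$\sum_bk_{ab}u'_b=\sum_ak_{ab}u_a=1\quad\text{for all }a,b.$$
The oscillation bounds give $L^{-1}\le k_{ab}\le L$, where $L=e^{2\Lambda/\varepsilon}$.

Consider complex vectors modulo constants, represented with first coordinate zero and normed by $[g]=\max|g_b-g_{b'}|$. Define
$$\mathcal A(g)_a=-\log\sum_bk_{ab}e^{g_b}w'_b,\qquad\mathcal A'(f)_b=-\log\sum_ak_{ab}e^{f_a}w_a.$$
Take $s=c/L$ and $r=c^2/L^3$, with $c$ a small absolute constant. If $[g]\le s$ and $w'\in\mathcal B(u',r)$, then
$$\sum_b|k_{ab}e^{g_b}w'_b-k_{ab}u'_b|\le C(s+Lr).$$
So the logarithm is well defined, and each row of the Jacobian of $-\mathcal A$ is within $C(s+Lr)$ in $\ell^1$ of the corresponding row of $(k_{ab}u'_b)$.

The rows of this stochastic matrix dominate $u'/L$, so it contracts $[\cdot]$ by the factor $1-1/L$. Hence $\mathcal A$ contracts by $1-1/(2L)$. Also $[\mathcal A(0)]\le CLr\le s/(2L)$. The same holds for $\mathcal A'$.

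Thus $(f,g)\mapsto(\mathcal A(g),\mathcal A'(f))$ is a contraction of $\{[f],[g]\le s\}$ into itself. Its fixed point is holomorphic in $(w,w')$, being a uniform limit of holomorphic iterates. At the fixed point,
$$e^{f_a}\sum_bk_{ab}e^{g_b}w'_b=Z,\qquad e^{g_b}\sum_ak_{ab}e^{f_a}w_a=Z',$$
with $Z,Z'=1+O(s)$ independent of $a,b$. Summing against $w$ and $w'$ gives $Z=Z'$.

For nonnegative weights, $Z^{-1}e^{f_a+g_b}k_{ab}w_aw'_b$ is a coupling of Gibbs form and is therefore optimal. Consequently
$$W(w,w')=\sum_aw_a(\phi_a+\varepsilon f_a)+\sum_bw'_b(\psi_b+\varepsilon g_b)-\varepsilon\log Z.$$
The right side is holomorphic and bounded by $C(\Lambda+\varepsilon)$. By the Schwarz lemma on complex lines through $(u,u')$, shrinking $r$ gives the stated inequality. ∎

## Appendix B. Proof for Lemma 2

**(i)** Cauchy's estimate gives $\|\partial_{a_1}\cdots\partial_{a_k}f(u_n)\|\le(8k/r)^k$, also for repeated indices. We use the cancellation $\sum_a\partial_a=0$, in the spirit of estimates for symmetric polynomials of centered variables [16]. It shows that $\sum_{a_1<\dots<a_k}\partial_{a_1}\cdots\partial_{a_k}$ is the coefficient of $x^k$ in
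$$\prod_a(1+x\partial_a)=\prod_a(1+x\partial_a)e^{-x\partial_a}.$$

Replacing the coefficients of $(1+x)e^{-x}$ by their absolute values gives
$$1+\sum_{j\ge2}(j-1)x^j/j!\le e^{x^2}\qquad(0\le x\le1).$$
So the coefficient of $x^k$ is a combination of $k$-th derivatives with total absolute weight at most $x^{-k}e^{nx^2}$. At $x=\sqrt{k/n}$ this equals $e^k(n/k)^{k/2}$.

Since $\binom nk\ge(n/k)^k$ and $k!\ge(k/e)^k$, the $k$-th term of (2) has norm at most $(60\sqrt{k/n}/r)^k$. The base is at most $1/2$ for $k\le q_n$, and the term $k=1$ vanishes. Summing over $k\ge2$ gives both bounds.

**(ii)** Let $Q(w)=h(w,\dots,w)$, where $h$ is a symmetric $j$-linear form and $j\le q_n$. Substitute $e_a=u_n+(e_a-u_n)$ in each argument of $h(e_{a_1},\dots,e_{a_j})$ and expand. This shows that
$$\mathcal T_nQ=\text{the average of }h(e_{a_1},\dots,e_{a_j})\text{ over distinct }a_1,\dots,a_j.\tag{5}$$

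We may assume $n\ge8/r$, since otherwise the claim follows from (i). Take $n+1$ sample points, with associated function $f$. Let $Q$ be the Taylor polynomial of $f$ of degree $q_n$ at $u_{n+1}$. Then $|f-Q|\le2^{-q_n}$ on $\mathcal B(u_{n+1},r/2)$.

Deleting point $a$ amounts to restricting $f$ to the face $w_a=0$. The center of this face is at distance $2/(n+1)\le r/4$ from $u_{n+1}$. Its copy of $\mathcal B(u_n,r/4)$ therefore lies in $\mathcal B(u_{n+1},r/2)$.

By (5), the average over $a$ of $\mathcal T_n(Q|_{w_a=0})$ equals $\mathcal T_{n+1}Q$. Applying (i) to $f-Q$ gives
$$\Big|\frac1{n+1}\sum_a\mathcal T_n(f|_{w_a=0})-\mathcal T_{n+1}f\Big|\le3\cdot2^{-q_n}.$$
So the expectations of the estimators at sample sizes $n$ and $n+1$ differ by at most $3\cdot2^{-q_n}$.

By (i), weak continuity and dominated convergence, these expectations tend to $\mathcal F(\mu)$. The bias is therefore at most $3\sum_{k\ge n}2^{-q_k}\le Cr^{-2}e^{-cr^2n}$. ∎

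## Appendix C. Proof for the Matrix Error Bounds

**Lemma 3 (Perturbation bound).** Let $M'=M+R+U+H$ be real, and define $V'$ from $M'$ as in step 5 of Algorithm 1. Let $\beta$ be the largest norm among $MR$, $UM$, $UR$, $R^2$ and $U^2$. Then $d(V,V')\le C\sqrt K\Delta$ for $\Delta=\|M'-M\|/\delta$. If $\nu>0$, the same holds for
$$\Delta=\frac{\|R\|+\|U\|}\nu+\frac{\|H\|+\beta/\nu}\delta.$$

*Proof.* Since $d\le\sqrt K$, we may assume $\Delta\le c$. First take the second choice of $\Delta$, with $\delta\le\nu$. Put $x_0=\nu-\delta/2\ge\nu/2$. Direct multiplication gives
$$(I+U/z)(z-M')(I+R/z)=z-M-J(z),$$
where
$$J(z)=\frac{U(M+U)}z+(I+U/z)\Big[\frac{(M+R+U)R}z+H(I+R/z)\Big].$$
For $\operatorname{Re}z\ge x_0$ we have $\|J(z)\|\le C\delta\Delta$. On the line $z=x_0+iy$ we have $\|(z-M)^{-1}\|\le(\delta^2/4+y^2)^{-1/2}$. Hence, on the boundary of $\{\operatorname{Re}z>x_0,\ |z|<\rho\}$ with $\rho$ large,
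$$(z-M')^{-1}=(I+R/z)(z-M-J(z))^{-1}(I+U/z).$$

Integrating over this boundary gives the spectral projector $\Pi'$ of $M'$ for the half-plane $\operatorname{Re}z>x_0$. As $\rho\to\infty$, dropping $J$ changes the integral by at most
$$C\delta\Delta\int_{\mathbb R}\frac{dy}{\delta^2/4+y^2}\le C\Delta.$$
Without $J$, the integral is $\Pi_V+RM_V^{-1}+M_V^{-1}U+RM_V^{-2}U$, where $M_V^{-1}$ inverts $M$ on $V$ and vanishes on $V^\perp$. Since $\|M_V^{-1}\|=1/\nu$, we get $\|\Pi'-\Pi_V\|\le C\Delta<1$.

Thus $\Pi'$ has rank $K$ and range $V'$. Every unit $v\in V'$ satisfies $\|(I-\Pi_V)v\|\le C\Delta$, which proves the claim.

For the first choice of $\Delta$, repeat the argument with $R=U=0$ and $H=M'-M$. No condition on $x_0$ is then needed. This also covers the case $\delta>\nu$, where the first choice is at most the second. ∎

Fix an even integer $p\in[\ell,\ell+2]$. For a random matrix $B$, write $B\prec_qx$ if $\|B_{ij}\|_{L^q}\le xM_{ij}$ for all $i,j$.

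**Lemma 4 (Averaging of vertex noise).** Let $E$ be centered with $E\prec_{2p}\eta\le1$, and let $H\prec_ph$. Suppose that either

(a) each $E_{ij}$ is a function of $(Y_i,Z_j)$, or

(b) each $E_{ij}$ is a function of $(X_i,X_j)$.

Then $E=R+U$, where, with probability at least $1-\theta$,
$$\|R\|+\|U\|\le C\eta,\qquad\|H\|\le Ch,\qquad\beta\le C\eta\sqrt{\ell/\tau_*}+\begin{cases}0&\text{in case (a)},\\ C\eta^2&\text{in case (b)}.\end{cases}$$

*Proof.* We have $\sum_jM_{ij}^2=\sum_jP_{ij}P_{ji}\le1/\tau_*$ and $\|M\|\le1$. Hence $\|M\|_{S_p}\le(N/\tau_*)^{1/p}\le e$.

Put $|B|_p=(\mathbb E\|B\|_{S_p}^p)^{1/p}$. Expanding $\operatorname{tr}(BB^\top)^{p/2}$ and applying Hölder's inequality to each term gives
$$B\prec_px\quad\Longrightarrow\quad|B|_p\le x\|M\|_{S_p}\le ex.\tag{6}$$

Next let $B\prec_{2p}x$ and $B'\prec_{2p}x'$. Suppose that, given a $\sigma$-field determining $B$, the rows of $B'$ are independent and centered. Symmetrization and the Khintchine inequality, applied conditionally to $BB'=\sum_jB_{\cdot j}B'_{j\cdot}$, give
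$$|BB'|_p\le C\sqrt p\,\Big(\big|B\operatorname{diag}(\|B'_{j\cdot}\|_2)\big|_p+\big|\operatorname{diag}(\|B_{\cdot j}\|_2)B'\big|_p\Big).$$
By the Minkowski and Cauchy–Schwarz inequalities, both matrices on the right are $\prec_pxx'/\sqrt{\tau_*}$. So (6) yields
$$|BB'|_p\le Cxx'\sqrt{p/\tau_*}.\tag{7}$$

Finally, let $\mathcal I$ be an independent uniformly random subset of $\{1,\dots,N\}$, with coordinate projector $\Pi_{\mathcal I}$. Every matrix with zero diagonal satisfies
$$B=4\,\mathbb E_{\mathcal I}\,\Pi_{\mathcal I}B\Pi_{\mathcal I^c}.\tag{8}$$

*Case (a).* Set $U_{ij}=\mathbb E[E_{ij}|Z_j]$ and $R=E-U$. Both are $\prec_{2p}2\eta$ and have zero diagonal. The rows of $U^\top$ are independent and centered, and so are the rows of $R$ given all the $Z_j$. Thus (7) bounds $MR$, $UR$ and $(UM)^\top$.

By (8), $R^2=4\mathbb E_{\mathcal I}(\Pi_{\mathcal I}R)(\Pi_{\mathcal I^c}R)$. For fixed $\mathcal I$, (7) applies after conditioning on all $Z_j$ and on $(Y_i)_{i\in\mathcal I}$. The same argument, conditioning on $(Z_j)_{j\in\mathcal I}$, bounds $(U^\top)^2$.

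*Case (b).* Set $U_{ij}=\mathbb E[E_{ij}|X_j]$ and $R=E-U$. The bound for $UM$ is unchanged. The rows of $\Pi_{\mathcal I}R\Pi_{\mathcal I^c}$ are independent and centered given $(X_j)_{j\notin\mathcal I}$, so (7) and (8) bound $MR$. Bound the other three products by products of norms.

In both cases (6) bounds $R$, $U$ and $H$. Apply $\mathbb P(\|B\|>8e|B|_p)\le\theta/8$ to at most eight matrices. ∎

## Appendix D. Proof for Theorems 1 and 2

### D.1 Theorem 1

We may assume $\eta_0:=\sigma\sqrt\ell+\chi b\le c$, since otherwise both bounds are trivial. Let $M^\circ$ be the degree normalization of $(G_{ij}\hat a_{ij})$, which uses the true neighbor sets.

**Linearization.** On an edge of $G$, put
$$e_{ij}=\hat D_{ij}-D_{ij},\qquad x_{ij}=-2\gamma D_{ij}e_{ij}-\gamma e_{ij}^2,\qquad l_{ij}=-2\gamma D_{ij}(e_{ij}-\mathbb Ee_{ij}).$$
Since $a_{ij}\ge\alpha$, we have $\gamma D_{ij}\le\chi$. Also $\gamma\le\chi^2$, so $|x_{ij}|\le1+2\chi^2e_{ij}^2$. For $q\le16p$, McDiarmid's inequality now gives
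$$\|x_{ij}\|_{L^q}\le C\eta_0,\qquad\|x_{ij}-l_{ij}\|_{L^q}\le C(\chi b+\eta_0^2),\qquad\|e^{|x_{ij}|}\|_{L^q}\le C.$$

Write $\bar x_i=\sum_kP_{ik}x_{ik}$, and define $\bar l_i$ likewise. We have $M^\circ_{ij}=M_{ij}e^{v_{ij}}$, where
$$v_{ij}=x_{ij}-\tfrac12(y_i+y_j),\qquad y_i=\log\sum_kP_{ik}e^{x_{ik}}.$$
Jensen's inequality and $\log u\le u-1$ give
$$0\le y_i-\bar x_i\le\sum_kP_{ik}x_{ik}^2e^{|x_{ik}|},$$
so $\|y_i-\bar x_i\|_{L^{4p}}\le C\eta_0^2$. Moreover, $e^{\max(v_{ij},0)}$ is bounded by a convex combination of variables $e^{2|x_{kk'}|}$. Using $|e^v-1-v|\le v^2e^{\max(v,0)}$, we obtain
$$\big\|e^{v_{ij}}-1-l_{ij}+\tfrac12(\bar l_i+\bar l_j)\big\|_{L^p}\le C(\chi b+\eta_0^2).$$

**Degrees.** Changing one point of $X_k$, $k\ne i$, changes $\bar l_i$ by at most $2P_{ik}\sigma/\sqrt m$. Since $\sum_kP_{ik}^2\le1/\tau_*$,
$$\|\bar l_i-\mathbb E[\bar l_i|X_i]\|_{L^p}\le C\sigma\sqrt{\ell/\tau_*}.$$
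Set
$$E_{ij}=M_{ij}\big(l_{ij}-\tfrac12\mathbb E[\bar l_i|X_i]-\tfrac12\mathbb E[\bar l_j|X_j]\big).$$
Then $M^\circ=M+E+H$, and Lemma 4(b) applies with
$$\eta=C\sigma\sqrt\ell,\qquad h=C\big(\chi b+\sigma^2\ell+\sigma\sqrt{\ell/\tau_*}\big).$$

**Rewiring.** Suppose $\omega\le1$. Let $s_i^\circ=\sum_jG_{ij}\hat a_{ij}$ and $T=\operatorname{diag}(\hat s_i/s_i^\circ)^{1/2}$. Then $\|T-I\|\le\omega$, and the Schur test gives $\|T\hat MT-M^\circ\|\le\omega$. Hence $\|\hat M-M^\circ\|\le4\omega$. This is also trivially true for $\omega>1$.

Add $\hat M-M^\circ$ to $H$. The two bounds of Lemma 3 give (3) and (4). ∎

### D.2 Theorem 2

Constants now depend on $\varepsilon,\gamma,\Lambda$. We may assume $\ell\le cm$. Put $g_i=\sum_jG_{ij}\ge\tau/2$. Then $M_{ij}\asymp G_{ij}/\sqrt{g_ig_j}$ and $\tau_*\ge c\tau$. By Lemma 1,
$$|a_{ij}(w)|\le C,\qquad\operatorname{Re}a_{ij}(w)\ge c\qquad\text{on }\mathcal B(u_n,r).\tag{9}$$
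Let $F^\circ$ be $F$ with $G$ in place of $\hat G$, and put $M^\circ=\mathcal T_nF^\circ$. By (9), $F^\circ$ is holomorphic and $|F^\circ_{ij}|\le CM_{ij}$.

**Bias.** The tuples $(y_{1a},\dots,y_{Na},z_{1a},\dots,z_{Na})$ are i.i.d. in $\Omega^{2N}$. The entry $F^\circ_{ij}(w)$ is a weakly continuous functional of their weighted empirical law, and its value at the true law is $M_{ij}$. Lemma 2(ii) gives
$$|\mathbb EM^\circ_{ij}-M_{ij}|\le Ce^{-cm}M_{ij}.$$

**Fluctuations.** Split $M^\circ_{ij}$ into the plug-in value $F^\circ_{ij}(u_n)$ and the correction. By Lemma 2(i), the correction is always at most $CM_{ij}/m$. Changing one point of $Y_i$ or $Z_j$ therefore changes $M^\circ_{ij}$ by at most $CM_{ij}/m$.

Now change one point of $Z_k$, $k\ne j$. In $F^\circ_{ij}$ this affects only the term $G_{ik}a_{ik}$ of one denominator. The plug-in value changes by at most $CM_{ij}G_{ik}/(g_im)$. By (9), the function $F^\circ_{ij}$ changes by at most $CM_{ij}G_{ik}/g_i$ throughout $\mathcal B(u_n,r)$. Applying Lemma 2(i) to the difference of the two functions shows that the correction also changes by at most $CM_{ij}G_{ik}/(g_im)$.

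For a point of $Y_k$, $k\ne i$, the corresponding bound is $CM_{ij}G_{kj}/(g_jm)$. Over all points outside $Y_i$ and $Z_j$, the squared bounds sum to at most $CM_{ij}^2/(\tau m)$.

Set $E_{ij}=\mathbb E[M^\circ_{ij}|Y_i,Z_j]-\mathbb EM^\circ_{ij}$ and $H=M^\circ-M-E$. By McDiarmid's inequality, Lemma 4(a) applies with
$$\eta=C\sqrt{\ell/m},\qquad h=C\big(\sqrt{\ell/(\tau m)}+e^{-cm}\big).$$

**Rewiring.** The theorem is trivial when $\omega>c$. Otherwise $\sum_j|\hat G_{ij}-G_{ij}|\le C\omega g_i$, and (9) gives
$$|F_{ij}-F^\circ_{ij}|\le C\,\frac{|\hat G_{ij}-G_{ij}|+\omega G_{ij}}{\sqrt{g_ig_j}}\qquad\text{on }\mathcal B(u_n,r).$$
The Schur test and Lemma 2(i) yield $\|\tilde M-M^\circ\|\le C\omega$. Add this difference to $H$ and apply Lemma 3. ∎

## Appendix E. Proof for Proposition 1

**(i)** By McDiarmid's inequality and a union bound, $\max_{i\ne j}|\hat D_{ij}-D_{ij}|\le\Delta_0$ with probability at least $1-\theta$. An index that leaves or enters $\mathcal N_i$ must exchange order with an index on the other side. This forces $d_i'-2\Delta_0\le D_{ij}\le d_i+2\Delta_0$. So only ambiguous pairs change, and the claim follows from $|\log(\hat a_{ij}/a_{ij})|\le2\gamma\Lambda\Delta_0$.

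**(ii)** Let $\mu_1=\mu_2$ be the point mass at 0 and $\mu_3=\mu_4$ the point mass at 1. Let $\mu_5$ be Bernoulli with parameter $1/2\pm1/m$.

The true and estimated graphs always consist of an edge and a three-vertex path. Their Laplacians have spectrum $0,0,1,2,2$, so $\delta=1$ and the spectral hypothesis of [1, Theorem 1] holds.

The sign determines which pair vertex 5 joins. As $m\to\infty$, the two spaces $V$ therefore converge to distinct planes. The Kullback–Leibler divergence between the two data laws is $O(1/m)$, so no test separates them with probability $3/4$ under both. ∎

## Appendix F. Proof for Theorems 3 and 4

### F.1 A family with a nearly double eigenvalue

Take $K=2$ and $\tau=N-1$. Let $o_1,o_2,o_3$ be the corners of an equilateral triangle of side 1 centered at the origin. Given a small $t>0$ with $tN\ge C$, write $N=3n+J$ with $tn/2\le J\le tn$. The family consists of:

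- $n$ point masses at each corner, called *anchors*;
- $J$ *probes*, where probe $j$ puts mass $p_j$ at the origin and mass $1-p_j$ at a corner $k_j$.

Anchors have affinity 1 at the same corner and $\kappa$ at different corners. The divergence to a point mass is just the expected cost. So a probe has affinity $b_1(p)=e^{-\gamma p^2/9}$ to its own corner and $b_2(p)=e^{-\gamma(1-2p/3)^2}$ to the other two. Define
$$g=\frac{(b_1-b_2)^2}{\nu_0(b_1+2b_2)}-\nu_0(b_1-b_2),\qquad\Gamma_k=\frac1n\sum_{j:k_j=k}g(p_j),\qquad\Xi=\max_k\Gamma_k-\min_k\Gamma_k.$$
Note that $g(1)=0$. Since $b_1/b_2=e^{\gamma(1-p)(1-p/3)}$ takes the value $-2$, the meromorphic function $g$ has a nonreal pole $z_0$.

Let $f_\Gamma$ maximize $\sum_k\Gamma_kf_k^2$ over unit vectors $f\perp\mathbf1$ in $\mathbb R^3$. Let $V_\Gamma\subset\mathbb R^N$ consist of the vectors that vanish on the probes and equal $f_k$ on the anchors at corner $k$, for some $f\in\operatorname{span}(\mathbf1,f_\Gamma)$. If $\Gamma_1\ne\Gamma_2=\Gamma_3$, exchanging $\Gamma_1$ and $\Gamma_2$ turns the line of $f_\Gamma$ by $60^\circ$. This moves $V_\Gamma$ by distance $\sqrt3/2$.

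**Lemma 5.** For $t\le c$, the second and third largest eigenvalues $\nu_2,\nu_3$ of $M$ are $\nu_0+O(t)$. Suppose that moving each $p_j$ by at most $\rho\in(0,1]$ produces a family invariant, up to relabeling, under permutations of the corners. If $\Xi\ge Ct^2\rho$, then
$$\nu_2-\nu_3\ge c\,\Xi,\qquad d(V,V_\Gamma)\le C\big(\sqrt t+t^2\rho/\Xi\big).$$
The choice $\rho=1$ is always allowed, since one can set every $p_j=1$.

*Proof.* Deleting the probes and restoring the diagonal changes $M$ by $O(\sqrt t)$ in norm. The resulting matrix has nonzero eigenvalues $1,\nu_0,\nu_0$. So a small fixed interval around $\nu_0$ contains exactly the eigenvalues $\nu_2,\nu_3$.

For $z$ in this interval, consider $Av=z\operatorname{diag}(s_i)v$. Subtracting the equations of two anchors at the same corner shows that $v$ has a common value $f_k$ on the anchors at corner $k$. Let $B$ be the $J\times3$ matrix of probe–corner affinities, and let $Q$ be the probe block of $A$. The probe values of $v$ are $T^{-1}Bf$, where
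$$T=z\operatorname{diag}(B\mathbf1)+\big(z\operatorname{diag}(Q\mathbf1)-Q\big)/n.$$
The remaining equations are $\Phi(z)f=0$, where
$$\Phi(z)=\Big((1+2\kappa)(\nu_0-z)+\frac{z-1}n\Big)I+\kappa\mathbf1\mathbf1^\top+\Theta,\qquad\Theta=\frac{B^\top T^{-1}B-z\operatorname{diag}(B^\top\mathbf1)}n.$$

Both $\Theta$ and $\partial_z\Theta$ are $O(t)$, and $1/n\le t$. Hence the largest eigenvalue of $\Phi(z)$ is positive. The other two equal $(1+2\kappa)(\nu_0-z)+O(t)$ and decrease in $z$ at rates in $[1/2,4]$. Their zeros are $\nu_2,\nu_3=\nu_0+O(t)$.

Now fix $z=\nu_0+O(t)$. Put $T_0=\nu_0\operatorname{diag}(B\mathbf1)$, and let $\Theta_0$ be $\Theta$ with $(T,z)$ replaced by $(T_0,\nu_0)$. For $f\perp\mathbf1$,
$$f^\top\Theta_0f=\sum_k\Gamma_kf_k^2-\frac{\nu_0}n\sum_jb_2(p_j)\,|f|^2.\tag{10}$$
The remainder is
$$\Theta-\Theta_0=-\frac{B^\top}nT^{-1}(T-T_0)T_0^{-1}B-\frac{z-\nu_0}n\operatorname{diag}(B^\top\mathbf1).\tag{11}$$
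Use the $\ell^\infty$ operator norm for matrices and the supremum norm for $(p_j)$. The factors $B^\top/n$ and $T-T_0$ have norms and Lipschitz constants $O(t)$. The other matrix factors in the first term have norms and Lipschitz constants $O(1)$. So (11) is $O(t^2)$ and is $O(t^2)$-Lipschitz in $(p_j)$.

Take $z=\nu_2$. At the symmetric family, all $\Gamma_k$ agree and $\Phi=xI+y\mathbf1\mathbf1^\top$ with $y=\kappa+O(t)$. The actual $\Phi$ differs from this by $O(t\rho)$. By (10) and (11), its quadratic form on $\mathbf1^\perp$ is $\sum_k\Gamma_kf_k^2$ plus a multiple of $|f|^2$, up to an error $O(t^2\rho)$. Eliminating the direction $\mathbf1$ by a Schur complement adds an error $O(t^2\rho^2)$.

On $\mathbf1^\perp$, the two eigenvalues of $\sum_k\Gamma_kf_k^2$ differ by
$$\frac{\sqrt2}3\Big(\sum_{k<l}(\Gamma_k-\Gamma_l)^2\Big)^{1/2}\ge\frac\Xi2.$$
Hence the two lower eigenvalues of $\Phi(\nu_2)$ differ by at least $\Xi/4$, and $\nu_2-\nu_3\ge\Xi/16$. Also, the unit null vector of $\Phi(\nu_2)$ is within $O(t+t^2\rho/\Xi)$ of $\pm f_\Gamma$.

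Finally, the probe values are bounded and the anchor degrees agree up to a factor $1+O(t)$. This gives the bound on $d(V,V_\Gamma)$. ∎

### F.2 Theorem 3

The upper bound follows from Theorem 2, since $\ell\le C\log(eN/\tau)$ and $\log(1/\xi)\le\xi^{-2}$.

For the lower bound, first let $N=\tau+1$. We use the standard testing inequalities in [23, Chapter 2]. Fix $p_0\in(0,1)$ at which the analytic functions $g$, $g'$ and $(b_1+2b_2)'$ are all nonzero. In Steps 1 and 2, $t$ is a sufficiently small constant.

**Step 1: $m^*\ge c/\xi^2$.** Put all probes at corner 1 and group them in pairs, giving any leftover probe $p_j=1$. In each pair assign the parameters $p_0$ and $p_0+h$ in either order, with $h$ small. Then $\Xi\ge ct$, so all these families lie in $\mathcal P(\delta)$ by Lemma 5. They differ only by relabeling, so orthonormal bases of their spaces $V$ differ only by row exchanges.

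The two degrees in a pair differ by at least $cnh-CJh\ge c'nh$. Take $(\sqrt{s_i/\sum_ks_k})_i$ as the first basis vector. The two rows in a pair then differ by at least $ch/\sqrt n$. By Lemma 5, the anchor rows have Gram matrix at least $I/2$. The probe–anchor block of the projectors therefore shows that two families differing in $k$ pairs satisfy $d(V,V')^2\ge ckh^2/n$.

The Varshamov–Gilbert bound gives $e^{cJ}$ families at mutual distance at least $ch$. Their pairwise Kullback–Leibler divergences are at most $CJmh^2$. With $h=C\xi$, Fano's inequality gives $m^*\ge c/\xi^2$.

**Step 2: $m^*\ge c/(N\delta^2\xi^2)$.** Put $\lfloor J/3\rfloor$ probes at each corner, giving any leftovers $p_j=1$. For $u\in[0,1]$, give the probes at the three corners the parameters
$$p_0+(1-u)\rho,\qquad p_0+u\rho,\qquad p_0.$$
For small $\rho$ we have $\Xi\ge ct\rho$ along the whole path. With $\rho=C\delta$, Lemma 5 places the path in $\mathcal P(\delta)$ and shows that the spaces $V$ at its endpoints are at distance at least $1/2$.

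Divide the path into $\lfloor1/(6\xi)\rfloor$ equal pieces. For some piece, the spaces at its two ends are at distance at least $3\xi$. The corresponding data laws have divergence at most $CNm\delta^2\xi^2$. By Pinsker's inequality, a test with success probability $3/4$ requires this to be at least $1/2$.

**Step 3: $m^*\ge c\log(1/\delta)$.** If $N\le1/\delta$, this follows from Step 2. So assume $N>1/\delta$.

Let $\mathcal E_m$ be the uniform distance on $[0,1]$ from $g$ to the polynomials of degree at most $m$, and let $g_m$ attain it. We claim that
$$\mathcal E_m\ge e^{-Cm}\qquad(m\ge1).\tag{12}$$
Choose an open disc containing $[0,1]$ and $z_0$. Let $q$ be the monic polynomial whose zeros are the poles of $g$ in the closed disc, with multiplicity. Then $q(g-g_m)$ is holomorphic on the disc and has three properties:

- Its value at $z_0$ is nonzero and independent of $m$.
- Its modulus on $[0,1]$ is at most $C\mathcal E_m$.
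- Its modulus on the disc is at most $C^m$, by Bernstein's growth lemma for polynomials [24].

The two-constants theorem [24], applied to the disc slit along $[0,1]$, gives $c\le(C\mathcal E_m)^\vartheta C^{m(1-\vartheta)}$ for a fixed $\vartheta\in(0,1)$. This proves (12).

By Hahn–Banach duality, there are probability measures $\pi,\pi'$ on $[0,1]$ with the same first $m$ moments and $\int g\,d(\pi-\pi')=2\mathcal E_m$. Take $t=c_2\mathcal E_m$ with $c_2$ small, and allocate the probes to corners as in Step 2.

Under hypothesis $k\in\{1,2\}$, draw the parameters independently, from $\pi$ at corner $k$ and from $\pi'$ at the other two corners. The likelihood of a probe's sample is a polynomial of degree at most $m$ in its parameter. So the two hypotheses give exactly the same data law.

Suppose $m\le c_1\log(1/\delta)$, with $c_1$ so small that (12) gives $\mathcal E_m\ge\delta^{1/6}$. Under hypothesis $k$, the mean of $\Gamma_k$ exceeds the common mean of the other two by at least $ct\mathcal E_m$. The standard deviations are $O(\sqrt{t/n})$. These are negligible in comparison when $\delta$ is small, because $nt\mathcal E_m^2\ge c\delta^{-1/2}$.

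Apply Lemma 5 with $\rho=1$. With probability at least $0.99$, the eigengap is at least $c\mathcal E_m^2\ge\delta$, and $V$ lies within $0.1$ of a plane determined by $k$. The two planes are at distance $\sqrt3/2$.

A $\xi$-consistent estimator would thus identify $k$ with probability at least $0.74$ under both hypotheses. This is impossible, since the data laws agree.

**Step 4: sparse graphs.** Let $K=3$ and $N\ge2\tau+2$. Use the preceding families on $\tau+1$ vertices. Let all other distributions be the point mass at one fixed boundary point of $\Omega$.

Divergences within each of these two groups are at most 1, and divergences between them exceed 1, for every sample. Thus $\hat G=G$, and the first group is a complete component.

In the second component, the first $\tau$ vertices form a clique with unit weights. Every other vertex is joined only to this clique, with equal weights to its members. The quadratic form of its affinity matrix is therefore nonpositive on vectors that sum to zero over the clique. So this component contributes only one positive eigenvalue to $M$, namely 1.

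The eigengaps, the distances between spaces $V$ and the information in the data are all unchanged. Steps 1–3 apply with $\tau+1$ in place of $N$. ∎

### F.3 Theorem 4

Fix a small constant $t$ and put all probes at corner 1. The empirical family has the same form as the true one, with independent parameters $\hat p_j\sim\mathrm{Bin}(m,p_j)/m$.

Let $f_-=(0,1,-1)/\sqrt2$ and $f_+=(2,-1,-1)/\sqrt6$. Since $Bf_-=0$, the vector $f_-$ extends by zero on the probes to an eigenvector $v$ of $M$ that does not depend on $p=(p_j)$. Its eigenvalue is
$$z(p)=\frac{n(1-\kappa)-1}{n(1+2\kappa)-1+\sum_jb_2(p_j)}.$$
Let $\Sigma(p)$ be the smaller eigenvalue of $\Phi(z(p))$ on $f_-^\perp$. By the monotonicity of $\Phi$, the eigengap is at least $|\Sigma|/4$. Moreover, $v\in V$ if $\Sigma<0$, and $v\perp V$ if $\Sigma>0$. It suffices to make $\Sigma(p)$ and $\Sigma(\hat p)$ have opposite signs, with $|\Sigma(p)|\ge c/m$.

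**Expansion.** We have $\Sigma=f_+^\top\Theta f_+-f_-^\top\Theta f_-+\mathcal Q(\Theta)$, where $\mathcal Q$ is smooth and vanishes at zero together with its gradient. We claim that
$$\Sigma(p)=\frac2{3n}\sum_jg(p_j)+\mathcal R(p),\qquad|\mathcal R|\le Ct^2,\qquad|\partial_{p_j}\mathcal R|+|\partial_{p_j}^2\mathcal R|\le\frac{Ct}n.\tag{13}$$
The first bound follows from (10) and (11).

For the second, Lemma 1 bounds the derivatives of the entries of $Q$. The parameter $p_j$ enters only one row of $B$ and one row and column of $Q$. At fixed $z$, the first two $p_j$-derivatives of $B$, $T^{-1}$ and $T_0^{-1}$ therefore have absolute entry sums $O(1)$. Those of $T-T_0$ have absolute entry sums $O(t)$. The corresponding derivatives of (11) are thus $O(t/n)$.

Substituting $z=z(p)$ preserves this bound. Indeed, the first two $p_j$-derivatives of $z(p)$ are $O(1/n)$, the first two $z$-derivatives of (11) are $O(t)$, and its mixed derivative is $O(1/n)$. Finally, $\Theta=O(t)$ and its first two $p_j$-derivatives are $O(1/n)$, which handles $\mathcal Q$. This proves (13).

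Put $\tilde g(x)=x(1-x)g''(x)$. Replace $p_j$ by $\hat p_j$ one coordinate at a time. Taylor's formula and (13) give
$$\mathbb E\Sigma(\hat p)-\Sigma(p)=\frac1{3nm}\sum_j\tilde g(p_j)+O\big(tm^{-3/2}+t^2/m\big).\tag{14}$$

**Choice of parameters.** The function $g$ is positive near 0 and negative just below 1. The ratio $\tilde g/g$ is nonconstant, because it has a pole at $z_0$. Choose $p_\pm\in(0,1)$ with $g(p_+)>0>g(p_-)$ and with different values of this ratio. Define $\varphi\in(0,1)$ by $\varphi g(p_+)+(1-\varphi)g(p_-)=0$. Then
$$\varrho:=\varphi\tilde g(p_+)+(1-\varphi)\tilde g(p_-)\ne0.$$

Move the probes from $p_-$ to $p_+$ one at a time. By (13), $\Sigma$ passes from below $-ct$ to above $ct$ in steps of size $O(1/n)$. For $m\ge C$ we can stop when
$$\Sigma(p)=-\frac{\varrho J}{6nm}+O(1/n).$$
For large $n$, the fraction of probes at $p_+$ is then $\varphi+O(t+1/m)$. So (14) gives
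$$\mathbb E\Sigma(\hat p)=\frac J{6nm}\big(\varrho+O(t+m^{-1/2})\big)+O(1/n).$$

For small $t$ and $m\ge C$, this has the opposite sign to $\Sigma(p)$, and both have modulus at least $c/m$ once $n$ is large. By McDiarmid's inequality, $\Sigma(\hat p)$ has variance $O(1/n)$. The signs therefore differ with probability tending to 1 as $N\to\infty$, and on that event $d(V,\hat V)\ge1$. ∎
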